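# Metric Regularity of Variational Inequalities Under Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether metric regularity of a variational inequality survives when the underlying Hilbert space is replaced by finite-dimensional subspaces. The operator is assumed strictly differentiable at the reference solution. The main result concerns second-order elliptic systems in dimension at least two, with one unilateral constraint and with a linearization satisfying Gårding's inequality. For these problems, metric regularity is equivalent to mesh-uniform strong metric regularity of the Lagrange finite element approximations on shape-regular meshes. Coercivity, symmetry, strict complementarity and a discrete maximum principle are not needed. With two constraints the statement is false, even for constant coefficients and uniform meshes. The passage from the discrete to the continuous problem needs no ellipticity: uniform metric regularity of convergent polyhedral approximations implies strong metric regularity of the limit. Error estimates and mesh-independent convergence of Newton's method follow.

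**Key Words.** Metric regularity, strong regularity, variational inequality, finite elements, obstacle problem, Gårding's inequality, mesh independence.

**AMS Subject Classification.** 49J53, 49J40, 49K40, 65K15, 65N30.

## 1 Introduction

If a linear elliptic operator is invertible and satisfies Gårding's inequality, then its Galerkin approximations on all sufficiently fine meshes are invertible, with uniformly bounded inverses. This fact, associated in finite element analysis with Schatz [23], derives the stability of the discrete problem from that of the continuous one. Brezzi, Rappaz and Raviart [2] carried it over to smooth nonlinear equations. In the presence of inequality constraints the role of invertibility is taken by metric regularity and strong metric regularity. We ask whether the same principle holds for these properties.

Let $X$ be a real Hilbert space, identified with its dual in Sections 1 and 2. The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$. For a nonempty closed convex set $C$ we write $\Pi_C$, $T_C$ and $N_C$ for the projection, the tangent cone and the normal cone. A set is *polyhedral* if it is a nonempty intersection of a finite-dimensional subspace with finitely many closed half-spaces.

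**Definition 1.** Let $G:X\rightrightarrows X$ and $\bar y\in G(\bar x)$. The mapping $G$ is *metrically regular* at $\bar x$ for $\bar y$ if there are $\kappa,a,b>0$ with
$$d(x,G^{-1}(y))\le\kappa\, d(y,G(x))\quad\text{for all } x\in\mathbb B_a(\bar x),\ y\in\mathbb B_b(\bar y).\tag{1}$$
The infimum of such $\kappa$ is the *regularity modulus*. The mapping is *strongly metrically regular* there [20] if there are $\kappa,a,b>0$ such that
$$y\mapsto G^{-1}(y)\cap\mathbb B_a(\bar x)\ \text{ is a $\kappa$-Lipschitz function on }\mathbb B_b(\bar y).\tag{2}$$

The second property implies the first, and the Lipschitz modulus of the function in (2) at $\bar y$ then equals the regularity modulus. We also use the Lyusternik–Graves theorem [8, Theorem 5E.1]: if a mapping with locally closed graph has modulus at most $\kappa$, then after adding a $\mu$-Lipschitz function with $\kappa\mu<1$ it has modulus at most $\kappa/(1-\kappa\mu)$ at the corresponding point.

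Our subject is the variational inequality
$$0\in G(x):=f(x)+N_K(x),\tag{3}$$
where $K$ is closed and convex. Throughout, $\bar x$ solves (3), $f$ is strictly differentiable at $\bar x$, and
$$A=Df(\bar x),\qquad L=1+\|A\|,\qquad \bar\xi=-f(\bar x),\qquad \bar w=\bar x+\bar\xi .$$
A discretization replaces $K$ by closed convex sets $K_n$, and $G$ by
$$G_n:=f+N_{K_n}.$$
If $K_n$ lies in a closed subspace $X_n$, its normal cones contain $X_n^\perp$. Thus $y\in G_n(x)$ is the usual Galerkin problem, in which both the unknown and the residual are restricted to $X_n$. We write $K_n\to K$ if $\Pi_{K_n}w\to\Pi_Kw$ for every $w$. This holds when each point of $K$ is a strong limit of points of $K_n$, and all weak cluster points of sequences $x_n\in K_n$ lie in $K$ [18].

**Definition 2.** The sequence $G_n$ is *uniformly metrically regular* (respectively, *uniformly strongly metrically regular*) if, for all large $n$, it satisfies (1) (respectively, (2)) with $\bar y=0$ and with $\kappa,a,b$ independent of $n$.

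Dontchev and Veliov [9] showed that both regularity properties persist when $f$ and the reference point are approximated. They left open the problem of finding such theorems when the spaces are approximated too, and observed that restriction to a subspace can destroy metric regularity. They also noted that an equivalence between discrete and continuous regularity would transfer the finite-dimensional theorem below to infinite dimensions. Their motivating problem is an optimal control problem in $L^\infty$, which we do not treat. We address these questions for variational inequalities in Hilbert space.

For a bounded linear operator $B$ and a closed convex set $C$, the *normal map* is $\Phi_B(w)=B\Pi_Cw+w-\Pi_Cw$.

**Theorem 1.** (Robinson [21], Dontchev and Rockafellar [7]). *Let $C$ be polyhedral and $\xi\in N_C(x)$. Let $E$ range over the linear spans of the faces of $T_C(x)\cap\xi^\perp$, and put $B_E=\Pi_EB|_E$. Near $x+\xi$ the map $\Phi_B$ is piecewise affine, with linear parts $B\Pi_E+I-\Pi_E$, each acting on a cone with nonempty interior. The following are equivalent:*

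(i) *$B+N_C$ is metrically regular at $x$ for $Bx+\xi$;*

(ii) *$B+N_C$ is strongly metrically regular there;*

(iii) *$\Phi_B$ is a local homeomorphism at $x+\xi$;*

(iv) *the numbers $\det B_E$ have the same nonzero sign, where $\det B_{\{0\}}=1$.*

Since $\Phi_B-I$ has finite-dimensional range, invariance of domain shows that local injectivity suffices in (iii).

The usual ways of obtaining regularity of $G_n$ are to assume coercivity, as in [6, 10], or to treat the discretization as a perturbation with a small Lipschitz constant, as in [2] and its nonsmooth extension [1]. See also [5] for the approximation of solution branches of nonlinear obstacle problems. Neither route covers a general regular solution of (3), because the discretization changes the set-valued part of the mapping.

In Section 2 we prove a theorem of Robinson type in which the set, and with it the space, is approximated. For polyhedral approximations it shows that uniform metric regularity implies strong metric regularity of the limit problem. For nested sets it also gives a substitute for Galerkin orthogonality.

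The central result is Theorem 5 in Section 3. It proves the converse implication for finite element approximations of second-order elliptic systems with one unilateral constraint: metric regularity of the continuous problem alone implies uniform strong metric regularity of the discrete ones. To our knowledge this extension of Schatz's theorem is new even for the scalar obstacle problem at a strongly regular solution.

Section 4 derives error estimates and mesh independence of Newton's method, shows that Theorem 5 fails for two constraints, and lists open questions.

## 2 Regularity theorems with approximation of the space

We call a linear operator $B$ *$(M,r)$-stable on $C$* if
$$\|x-x'\|\le M\|B(x-x')+\xi-\xi'\|\tag{4}$$
for all $(x,\xi),(x',\xi')\in\operatorname{gph}N_C$ within distance $r$ of $(\bar x,\bar\xi)$, the norm of a pair being the sum of the norms. It is *uniformly stable* if this holds for $C=K_n$ and all large $n$, with $M,r>0$ independent of $n$.

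**Theorem 2.** *Let $K_n\to K$, and let both $A$ and $A^*$ be uniformly stable. Then $G_n$ is uniformly strongly metrically regular, and $G$ is strongly metrically regular at $\bar x$ for $0$.*

For subspaces the two hypotheses are the inf-sup conditions of Nečas and Babuška. As in that case, stability of $A$ gives uniqueness and stability of $A^*$ gives existence. For polyhedral sets either one implies the other.

**Theorem 3.** *Let $K_n\to K$ with $K_n$ polyhedral. The following are equivalent:*

(i) *$G_n$ is uniformly metrically regular;*

(ii) *$G_n$ is uniformly strongly metrically regular;*

(iii) *$A$ is uniformly stable.*

*They imply that $A^*$ is uniformly stable and that $G$ is strongly metrically regular at $\bar x$ for $0$.*

No compactness or monotonicity is assumed, so solvability of the limit problem does not follow by taking weak limits. We construct solutions by decreasing Fukushima's gap function [13]. For a function $F$ and a closed convex set $C$ it is
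$$g_C(x)=\max_{z\in C}\{\langle F(x),x-z\rangle-\tfrac12\|x-z\|^2\}=\tfrac12\|F(x)\|^2-\tfrac12d(x-F(x),C)^2 .$$
The maximizer is $z_C=\Pi_C(x-F(x))$. If $x\in C\subset D$, strong concavity gives
$$\|x-z_C\|^2\le2g_C(x),\qquad\|z_D-z_C\|^2\le2(g_D(x)-g_C(x)).\tag{5}$$
In particular, $x\in C$ and $g_C(x)=0$ imply $0\in F(x)+N_C(x)$. Convexity of $d(\cdot,D)^2$ gives, with $\phi=F(x')-F(x)$ and $z_D$ computed at $x$,
$$g_D(x')-g_D(x)\le\langle F(x),x'-x\rangle+\langle x-z_D,\phi-(x'-x)\rangle+\tfrac12\|\phi\|^2.\tag{6}$$

**Lemma 1.** *Given $M,r>0$, put $M_1=1+ML$, $\mu=1/(4M_1)$ and $\delta=r/(8L)$. There is $q\in(0,1)$, depending only on $M$ and $L$, with the following property. Let $C\subset D$ be closed convex sets with $A^*$ $(M,r)$-stable on $C$. Let $a\le\delta$, and suppose that*
$$F-A\ \text{ is $\mu$-Lipschitz and }\ \|F+\bar\xi\|\le\delta\ \text{ on }\mathbb B_a(\bar x).\tag{7}$$
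*If $x\in C$, $\|x-\bar x\|+\sqrt{g_D(x)}\le a$ and $g_C(x)\ge qg_D(x)$, then there is $x'\in C$ with*
$$g_D(x')\le qg_D(x),\qquad\|x'-x\|\le\sqrt{g_D(x)}.$$

**Proof.** Put $z=z_C$ and $\xi=x-F(x)-z\in N_C(z)$. Define
$$p=A^*(x-z)-\xi,\qquad u=\Pi_C(x-p),\qquad v=u-x,\qquad\eta=-p-v\in N_C(u).$$
We have $x-p=z+\xi+(I-A^*)(x-z)$. Since $\Pi_C$ and $I-\Pi_C$ are nonexpansive,
$$\|u-z\|\le L\|x-z\|,\qquad\|\eta-\xi\|\le L\|x-z\|.\tag{8}$$
By (5), (7) and (8), the pairs $(z,\xi)$ and $(u,\eta)$ lie within $8L\delta=r$ of $(\bar x,\bar\xi)$. Moreover, $A^*(u-z)+\eta-\xi=(A^*-I)v$. Stability of $A^*$ therefore gives $\|u-z\|\le ML\|v\|$, so that
$$\|x-z\|\le M_1\|v\|.$$
Let $\Delta=-\langle p,v\rangle=\|v\|^2+\langle\eta,v\rangle$, where both terms are nonnegative. Using $\langle\eta,z-u\rangle\le0$ and (8), we obtain
$$g_C(x)=\tfrac12\|x-z\|^2-\langle\xi,x-z\rangle\le(\tfrac12+L)\|x-z\|^2+\langle\eta,v\rangle\le2LM_1^2\Delta .$$

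Take $s=1/(10L^2)$ and $x'=x+sv\in C$. By (5) and (8), $\|x'-x\|\le\sqrt{g_D(x)}$. In (6) we have $\|\phi-sAv\|\le\mu s\|v\|$ and $\|\phi\|\le Ls\|v\|$. Since $p=F(x)+(A^*-I)(x-z)$, it follows from (5) and (6) that
$$\begin{aligned}g_D(x')-g_D(x)&\le-s\Delta+\mu sM_1\|v\|^2+2Ls\|v\|\,\|z-z_D\|+\tfrac12L^2s^2\|v\|^2\\&\le g_D(x)-g_C(x)-s\Delta\,(1-\mu M_1-\tfrac52L^2s).\end{aligned}$$
The last bracket equals $1/2$. Hence $g_D(x')\le2g_D(x)-(1+\sigma)g_C(x)$ with $\sigma=s/(4LM_1^2)$. The claim holds with $q=2/(2+\sigma)$. □

The lemma can be applied repeatedly. If the initial point $x$ and the initial gap $g$ satisfy
$$\|x-\bar x\|+\sqrt g/(1-\sqrt q)\le a,\tag{9}$$
then (9) remains true after each step.

**Proof of Theorem 2.** Let $M,r$ be common stability constants. Choose $a\le\delta/(2L)$ so that $f-A$ is $\mu$-Lipschitz on $\mathbb B_a(\bar x)$. Then $F=f-y$ satisfies (7) whenever $\|y\|\le b\le\delta/2$.

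Start from $x=\Pi_{K_n}\bar w$. Since $\bar w-x\in N_{K_n}(x)$,
$$g_{K_n}(x)\le\tfrac12\|f(x)+\bar w-x-y\|^2 .$$
As $n\to\infty$ we have $x\to\bar x$ and $f(x)+\bar w-x\to0$. Thus (9) holds for small $b$ and all large $n$. Iterating Lemma 1 with $C=D=K_n$ produces a Cauchy sequence. Its limit has zero gap and so belongs to $G_n^{-1}(y)\cap\mathbb B_a(\bar x)$.

Now let $y\in G_n(x)$ and $y'\in G_n(x')$, with $x,x'\in\mathbb B_a(\bar x)$ and $y,y'\in\mathbb B_b(0)$. Stability of $A$, applied to $(x,y-f(x))$ and $(x',y'-f(x'))$, gives
$$\|x-x'\|\le M\|y-y'\|+M\mu\|x-x'\|,\quad\text{hence}\quad\|x-x'\|\le2M\|y-y'\|.\tag{10}$$
This proves the first claim.

Each $(x,\xi)\in\operatorname{gph}N_K$ is the limit of $(\Pi_{K_n}w,\,w-\Pi_{K_n}w)\in\operatorname{gph}N_{K_n}$, where $w=x+\xi$. Hence $A$ and $A^*$ are $(M,r/2)$-stable on $K$. The first claim, applied to the constant sequence $K$, gives the second. □

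**Proof of Theorem 3.** Property (2) implies (1) with $b/2$ and $\max\{\kappa,4a/b\}$ in place of $b$ and $\kappa$, so (ii) implies (i). In view of Theorem 2, it remains to show that each of (i) and (iii) implies uniform stability of both $A$ and $A^*$.

Write $C=K_n$. In either case there are $\rho,\kappa>0$ such that, for large $n$ and all $w\in\mathbb B_\rho(\bar w)$, the mapping $A+N_C$ is metrically regular at $\Pi_Cw$ for $\Phi_A(w)$ with modulus at most $\kappa$. Indeed, $(\Pi_Cw,w-\Pi_Cw)$ is within $2\rho+o(1)$ of $(\bar x,\bar\xi)$. Under (i) the assertion then follows from the Lyusternik–Graves theorem. Under (iii), $\Phi_A$ is injective near $w$, and it follows from Theorem 1 and (4).

Fix such a $w$. The localized inverse of $A+N_C$ has linear parts $A_E^{-1}\Pi_E$, so $\|A_E^{-1}\|\le\kappa$ for every $E$ in Theorem 1. Now $(A^*)_E=(A_E)^*$ has the same determinant and the same inverse norm as $A_E$. Consequently, for both $B=A$ and $B=A^*$, the map $\Phi_B$ is a local homeomorphism at $w$. Its local inverse is piecewise affine with linear parts $I+(I-B)B_E^{-1}\Pi_E$. It is therefore Lipschitz with constant $M=1+\kappa L$.

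We pass to a neighborhood of fixed size by the continuation argument of John [17]. A segment of length less than $\rho/M$ starting at $\Phi_B(\bar w)$ lifts through $\bar w$ to a path of length less than $\rho$. These lifts define an $M$-Lipschitz branch $\Psi$ of $\Phi_B^{-1}$ on the open ball of radius $\rho/M$ about $\Phi_B(\bar w)$. Since $\Phi_B$ is $L$-Lipschitz, $\Psi\circ\Phi_B$ is defined on the open ball of radius $\rho/(ML)$ about $\bar w$. It is the identity there, because the set of its fixed points is open, closed and nonempty. Hence $\|w-w'\|\le M\|\Phi_B(w)-\Phi_B(w')\|$ on this ball. Taking $w=x+\xi$ and $w'=x'+\xi'$ shows that $B$ is $(M,\rho/(2ML))$-stable on $C$. □

Lemma 1 was stated for two sets because it also compares different levels of discretization. Put
$$\mathcal E(x,x')=\|x-x'\|^2+\langle f(x'),x-x'\rangle .$$

**Theorem 4.** *Let $K_n\to K$ be polyhedral with $K_n\subset K_{n+1}$, and let $G_n$ be uniformly metrically regular. Let $x_n$ be the solution of $0\in G_n(x)$ near $\bar x$. Then there are $c>0$ and $p\in[1,\infty)$ such that, for all large $k$,*
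$$\sum_{n\ge k}\mathcal E(x_n,x_{n+1})^p\le c\,\mathcal E(x_k,\bar x)^p .$$

For symmetric coercive problems this holds with $p=1$, by telescoping the energy. By Hölder's inequality, the theorem gives the counterpart of the relaxed quasi-orthogonality used in the analysis of adaptive methods. That property is known for stable linear equations [11, 14] and for nonlinear equations with a monotonicity structure [12]. The halving argument below is in the spirit of James's estimates for bases [16].

**Proof.** Take $F=f$, and let $c$ denote constants independent of the indices. By (6) with base point $\bar x$, we have $g_K(x_k)\le L^2\mathcal E(x_k,\bar x)$. This tends to zero, since $x_k\to\bar x$ by (10) applied to $x_k$ and $\Pi_{K_k}\bar w$. Hence (9) holds at $x_k$ for large $k$.

Choose any $2^j$ distinct indices $n\ge k$. List the corresponding sets in increasing order and append $K$, obtaining a chain $C_0\subset\dots\subset C_{2^j}=K$. We maintain an index interval $[i,i']$ and a point $x\in C_i$, starting with $[0,2^j]$ and $x_k$. Let $l$ be the midpoint of the interval. If $g_{C_l}(x)<qg_{C_{i'}}(x)$, keep $x$ and pass to $[i,l]$. Otherwise apply Lemma 1 with $C=C_l$ and $D=C_{i'}$, replace $x$ by $x'$, and pass to $[l,i']$.

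In both cases the gap relative to the right endpoint decreases by the factor $q$. After $j$ steps we have, for one of the chosen indices $n$, a point $x\in K_n$ with
$$g_{K_{n+1}}(x)\le\varepsilon:=q^jg_K(x_k).$$

For $n'\in\{n,n+1\}$, the point $z=\Pi_{K_{n'}}(x-f(x))$ satisfies $\|x-z\|^2\le2\varepsilon$ and $f(z)-f(x)+x-z\in G_{n'}(z)$. By (10), $\|x-x_{n'}\|^2\le c\varepsilon$. Therefore
$$\mathcal E(x_n,x_{n+1})\le\langle f(x_n),x_n-x\rangle+\langle f(x),x-x_{n+1}\rangle+c\varepsilon .$$
The first term is nonpositive, and the second is at most $g_{K_{n+1}}(x)+\frac12\|x-x_{n+1}\|^2$. So among any $2^j$ of the nonnegative numbers $\mathcal E(x_n,x_{n+1})$, $n\ge k$, one is at most $cq^j\mathcal E(x_k,\bar x)$. Summation gives the claim for every $p\ge1$ with $2q^p<1$. □

## 3 Inheritance of regularity by finite element approximations

Let $\Omega$ be a bounded Lipschitz polyhedral domain in $\mathbb R^d$, or the torus $\mathbb R^d/\mathbb Z^d$, with $d\ge2$. Consider a shape-regular sequence of conforming simplicial meshes with maximal diameters $h_n\to0$. The meshes need not be nested or quasi-uniform. Let $\Gamma\subset\partial\Omega$ and $S\subset\overline\Omega$ be fixed sets such that, in every mesh, $\Gamma$ is a possibly empty union of $(d-1)$-faces and $S$ is a union of closed elements and $(d-1)$-faces. Relations "on $S$" hold almost everywhere in the elements and in the sense of traces on the faces.

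Put $W=\{w\in H^1(\Omega):w=0\text{ on }\Gamma\}$ and $X=W^m$, and let
$$K=\{u\in X:u_1\ge\psi\text{ on }S\},\qquad\psi\in H^1(\Omega),\quad\psi\le0\text{ on }\Gamma .$$
We now distinguish $X^*$ from $X$; Section 2 applies through the Riesz isomorphism. The reference solution is denoted by $\bar u$. Our assumption on the strict derivative $A$ of $f:X\to X^*$ at $\bar u$ is the following.

**(A)** *$A$ is the sum of a compact operator and an operator $\langle A_0u,v\rangle=\int_\Omega\mathbf a\nabla u:\nabla v$, where $\mathbf a$ is a bounded measurable coefficient tensor, and for some $\alpha>0$ and $c_0$,*
$$\langle A_0v,v\rangle\ge\alpha\|v\|^2-c_0\|v\|_{L^2}^2\quad\text{for all }v\in X .$$

This setting includes obstacle and thin obstacle problems with convection and smooth subcritical reaction terms of either sign. It also includes the Signorini problem of linear elasticity with a flat contact boundary.

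Let $P_n$ be the continuous Lagrange finite element space of a fixed degree, $I_n$ the nodal interpolation, and $W_n=P_n\cap W$. Let $\psi_n\in P_n$ converge to $\psi$ in $H^1$, with $\psi_n\le0$ at the nodes on $\Gamma$. The discrete sets are
$$K_n=\{u\in W_n^m:u_1(z)\ge\psi_n(z)\text{ at all nodes }z\in S\}.$$

Call $\nu\in X^*$ a *contact force* if $\langle\nu,v\rangle=0$ whenever $v_1=0$ on $S$. For $w\in W$ we abbreviate $\langle\nu,(w,0,\dots,0)\rangle$ to $\langle\nu,w\rangle$. Splitting feasible directions into positive and negative parts shows that, for $u\in K$, the inclusion $-\lambda\in N_K(u)$ holds exactly when $\lambda$ is a contact force and
$$\langle\lambda,w\rangle\ge0\ \text{ if }w\ge0,\qquad\langle\lambda,w\rangle=0\ \text{ if }|w|\le u_1-\psi\text{ on }S.\tag{11}$$

Put $\bar\lambda=f(\bar u)$ and $\bar s=(\bar u_1-\psi)^+$. Let $\Sigma$ be the set of pairs $(e,\nu)$, with $e\in X$ and $\nu$ a contact force, such that
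$$\langle\bar\lambda,|e_1|\rangle=0,\tag{12}$$
$$\langle\nu,w\rangle=0\quad\text{for all }w\in W\text{ with }|w|\le\bar s\text{ on }S,\tag{13}$$
$$\langle\nu,\varphi e_1\rangle\ge0\quad\text{for all }\varphi\in C^\infty(\overline\Omega),\ \varphi\ge0.\tag{14}$$
Informally, $e_1$ vanishes where the constraint is strictly active, $\nu$ vanishes where it is inactive, and the two never have opposite signs. Conditions of this form are known as C-stationarity in the optimal control of obstacle problems; see [15].

**Theorem 5.** *In the setting above, with $f$ strictly differentiable at $\bar u$ and* (A) *satisfied, the following are equivalent:*

(a) *$G$ is metrically regular at $\bar u$ for $0$;*

(b) *$G$ is strongly metrically regular at $\bar u$ for $0$;*

(c) *$(e,-Ae)\in\Sigma$ implies $e=0$;*

(d) *$G_n$ is uniformly metrically regular;*

(e) *$G_n$ is uniformly strongly metrically regular.*

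Nothing is assumed about the contact set or the smoothness of $\bar u$. Since (a) does not involve the meshes, uniform regularity for one admissible discretization implies it for all.

The proof shows that weak limits of discrete instabilities lie in $\Sigma$, and that every element of $\Sigma$ is a strong limit of difference quotients of $\operatorname{gph}N_K$. We need three lemmas. The first is a form of the density of smooth functions in Sobolev spaces with weight $e^2$, known from [3, 22]; we give a direct proof.

**Lemma 2.** *Let $e,w\in H^1(\Omega)$ and $0\le w\le e^+$. Then $w$ is a weak limit in $H^1(\Omega)$ of functions $\varphi e$ with $\varphi\in C^\infty(\overline\Omega)$, $\varphi\ge0$.*

**Proof.** Unless $\Omega$ is the torus, extend both functions to $H^1(\mathbb R^d)$ and replace $w$ by $\min\{w^+,e^+\}$. For an even nonnegative mollifier $\rho_\varepsilon$ and $t>0$, set
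$$Q=(t^2+\rho_\varepsilon*e^2)^{1/2},\qquad\gamma=(\rho_\varepsilon*w)/Q,\qquad\varphi=\rho_\varepsilon*\gamma .$$
The Cauchy–Schwarz inequality gives $0\le\gamma\le1$ and $|\nabla Q|^2\le\rho_\varepsilon*|\nabla e|^2$. Also $Q|\nabla\gamma|\le|\rho_\varepsilon*\nabla w|+|\nabla Q|$. Hence
$$\int e^2|\nabla\varphi|^2\le\int e^2\,\rho_\varepsilon*|\nabla\gamma|^2\le\int Q^2|\nabla\gamma|^2\le(\|\nabla w\|_{L^2}+\|\nabla e\|_{L^2})^2 .$$
So $\varphi e$ is bounded in $H^1$, independently of $\varepsilon$ and $t$. As $\varepsilon\to0$ it tends in $L^2(\Omega)$ to $we/(t^2+e^2)^{1/2}$, which tends to $w$ as $t\to0$. A diagonal sequence has the required property. □

**Lemma 3.** *If $G$ is strongly metrically regular at $\bar u$ for $0$ with modulus at most $\kappa$, then*
$$\|e\|\le\kappa\|Ae+\nu\|\quad\text{for all }(e,\nu)\in\Sigma .$$

**Proof.** Let $(e,\nu)\in\Sigma$. Suppose that $w\in W$, $w\ge0$ and $w\le\bar s+e_1^+$ on $S$. On $S$ we then have
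$$w=\min\{w,\bar s\}+\min\{(w-\bar s)^+,e_1^+\}.$$
By (13), $\nu$ vanishes on the first term. By Lemma 2 and (14), it is nonnegative on the second. Thus $\langle\nu,w\rangle\ge0$. Applied to $(-e,-\nu)\in\Sigma$, this gives $\langle\nu,w\rangle\le0$ when $w\ge0$ and $w\le\bar s+e_1^-$ on $S$.

Put $e'=(e_1^-,0,\dots,0)$, and for $t>0$ let $u_t=\bar u+t(e+e')$ and $u'_t=\bar u+te'$. These points lie in $K$, with slacks $\bar s+te_1^+$ and $\bar s+te_1^-$ on $S$. Hence $\mathcal N=N_K(u_t)$ and $\mathcal N'=N_K(u'_t)$ do not depend on $t$. Both contain $-\bar\lambda$, by (12).

If $v\in T_K(u_t)$, then $v_1^-$ is a limit of nonnegative functions bounded on $S$ by multiples of $\bar s+e_1^+$, so $\langle\nu,v_1^-\rangle\ge0$. Likewise, $-v\in T_K(u'_t)$ implies $\langle\nu,v_1^+\rangle\le0$. Therefore $\nu$ is nonpositive on $T_K(u_t)\cap(-T_K(u'_t))$, which is the polar cone of $\mathcal N-\mathcal N'$. By the bipolar theorem,
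$$\nu=\lim_j\,(\xi_j-\xi_j')\quad\text{with }\xi_j\in\mathcal N,\ \xi'_j\in\mathcal N'.$$

We have $f(u_t)-\bar\lambda+t\xi_j\in G(u_t)$ and $f(u'_t)-\bar\lambda+t\xi'_j\in G(u'_t)$, while $u_t-u'_t=te$. Apply the Lipschitz estimate for the localization of $G^{-1}$, divide by $t$, and let $t\to0$. This gives $\|e\|\le\kappa\|Ae+\xi_j-\xi'_j\|$. Now let $j\to\infty$. □

**Lemma 4.** (i) *Each $w\in W$ is a strong limit of functions $w_n\in W_n$, which can be chosen to vanish on $S$ if $w$ does.*

(ii) *For smooth $\varphi$ and $w_n\in P_n$, $\ \|I_n(\varphi w_n)-\varphi w_n\|_{H^1}\le c_\varphi h_n\|w_n\|_{H^1}$.*

(iii) *If $w_n\in P_n$ converge to $w$ weakly, or strongly, in $H^1$, then $I_n(w_n^+)\to w^+$ in the same sense.*

(iv) *$K_n\to K$.*

**Proof.** For (i) use the Scott–Zhang operator [24], averaging inside $S\cup\Gamma$ at the nodes of that set. Part (ii) is the superapproximation property [19]. It follows elementwise from the interpolation estimate and inverse inequalities.

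For (iii), let $E_n$ be the union of the elements in which $w_n$ has a zero. Outside $E_n$ we have $I_n(w_n^+)=w_n^+$. Scaling on the remaining elements gives
$$\|w_n\|_{L^2(E_n)}+\|I_n(w_n^+)\|_{L^2(E_n)}\le ch_n\|\nabla w_n\|_{L^2},\qquad\|\nabla I_n(w_n^+)\|_{L^2(E_n)}\le c\|\nabla w_n\|_{L^2(E_n)}.$$
This proves the weak statement. It also shows that $\|w\|_{L^2(E_n)}\to0$, so the measure of $E_n\cap\{w\ne0\}$ tends to zero. Since $\nabla w=0$ almost everywhere on $\{w=0\}$, strong convergence implies $\|\nabla w_n\|_{L^2(E_n)}\to0$. The strong statement follows from the continuity of $w\mapsto w^+$ in $H^1$.

For (iv), let $u_n\in K_n$ converge weakly to $u$ along a subsequence. The functions $I_n((u_{n,1}-\psi_n)^-)$ vanish on $S$, so $u\in K$ by (iii). Conversely, let $u\in K$. By (i), choose $v_n\in W_n^m$ tending to $u$, and $r_n\in W_n$ vanishing on $S$ and tending to $(u_1-\psi)^-$. Adding $I_n((v_{n,1}-\psi_n)^-)-r_n$ to the first component of $v_n$ gives points of $K_n$ that tend to $u$. □

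We also record two consequences of (A). For smooth $\varphi$ and $y\in X^*$ define $\varphi y$ by $\langle\varphi y,v\rangle=\langle y,\varphi v\rangle$. By the product rule and Rellich's theorem,
$$v\mapsto\varphi Av-A(\varphi v)\ \text{ is compact from $X$ to $X^*$}.\tag{15}$$
If $e_n\rightharpoonup e$, it follows that
$$\langle Ae_n,\varphi^2e_n\rangle=\langle Ae,\varphi^2e\rangle+\langle A(\varphi(e_n-e)),\varphi(e_n-e)\rangle+o(1).$$
Gårding's inequality then shows that
$$\limsup_n\langle Ae_n,\varphi^2e_n\rangle\le0\quad\Longrightarrow\quad\langle Ae,\varphi^2e\rangle+\alpha\limsup_n\|\varphi(e_n-e)\|^2\le0.\tag{16}$$

**Proof of Theorem 5.** By Lemma 4(iv) and Theorem 3, each of (d) and (e) is equivalent to uniform stability of $A$, and implies (b). Also (b) implies (a). It remains to show that (c) implies uniform stability, and that (a) implies (c).

*Step 1: (c) implies that $A$ is uniformly stable.* Suppose that $A$ is not uniformly stable. Along a subsequence there are points $(u_n,-\lambda_n)$ and $(u'_n,-\lambda'_n)$ of $\operatorname{gph}N_{K_n}$, both tending strongly to $(\bar u,-\bar\lambda)$, such that $t_n=\|u_n-u'_n\|>0$ and
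$$Ae_n+\nu_n\to0,\qquad\text{where }e_n=\frac{u_n-u'_n}{t_n},\quad\nu_n=\frac{\lambda'_n-\lambda_n}{t_n}.$$
We may assume $e_n\rightharpoonup e$. Then $\nu_n\rightharpoonup\nu:=-Ae$. We show that $(e,\nu)\in\Sigma$ and $e\ne0$.

Let $s_n=u_{n,1}-\psi_n$. On $W_n^m$ the functional $\lambda_n$ has the form $\sum_z\lambda_n(z)v_1(z)$, the sum being over the nodes in $S\setminus\Gamma$, with
$$\lambda_n(z)\ge0,\qquad s_n(z)\ge0,\qquad\lambda_n(z)s_n(z)=0 .$$
The same holds for the primed quantities. By Lemma 4(i), $\nu$ is a contact force.

If $e_{n,1}(z)>0$ at a node in $S$, then $s_n(z)>0$ and $\lambda_n(z)=0$. Hence $\langle\lambda_n,I_n(e_{n,1}^+)\rangle=0$, and similarly $\langle\lambda'_n,I_n(e_{n,1}^-)\rangle=0$. The weak part of Lemma 4(iii) gives (12).

For (13) it suffices to consider $w\in W$ with $0\le w\le\bar s$ in $\Omega$, since $w^\pm$ may be replaced by $\min\{w^\pm,\bar s\}$. Take $w_n\in W_n$ tending to $w$. Let $\hat w_n\in W_n$ have the nodal values $\min\{w_n^+,s_n^+,(s'_n)^+\}$. By the strong part of Lemma 4(iii), $\hat w_n\to w$. Both $\lambda_n$ and $\lambda'_n$ vanish on $\hat w_n$, and so $\langle\nu,w\rangle=0$.

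Finally, at each node in $S\setminus\Gamma$,
$$t_n^2\,\nu_n(z)e_{n,1}(z)=\lambda'_n(z)s_n(z)+\lambda_n(z)s'_n(z)\ge0 .$$
Thus $\langle\nu_n,I_n(\varphi^2e_n)\rangle\ge0$ for smooth $\varphi$. By Lemma 4(ii), $\limsup\langle Ae_n,\varphi^2e_n\rangle\le0$, and (16) gives $\langle\nu,\varphi^2e\rangle\ge0$. This proves (14), because a nonnegative smooth function becomes the square of a smooth function after adding any positive constant. Since $\|e_n\|=1$, (16) with $\varphi=1$ shows that $e\ne0$. So (c) fails.

In particular, we now know that (c) implies (b).

*Step 2: a family of nearby problems.* Assume (a). By the Lyusternik–Graves theorem, there is $\kappa$ such that $A+N_K$ is metrically regular with modulus at most $\kappa$ at all points of its graph near $(\bar u,A\bar u-\bar\lambda)$.

The set $J=\{w\in W:\langle\bar\lambda,|w|\rangle=0\}$ is a closed subspace. Choose a dense sequence $w_1,w_2,\dots$ in its unit ball, and put $w_0=\sum_i2^{-i}|w_i|\in J$. For smooth $\theta\ge0$ let
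$$u^\theta=\bar u+t(\theta w_0,0,\dots,0),\qquad f^\theta(u)=\bar\lambda+A(u-u^\theta).$$
Since $\langle\bar\lambda,\theta w_0\rangle=0$, we have $0\in f^\theta(u^\theta)+N_K(u^\theta)$. For small $t>0$, depending on $\theta$, this mapping is metrically regular at $u^\theta$ for $0$ with modulus at most $\kappa$.

The corresponding set $\Sigma_\theta$ is defined by (12)–(14) with $\bar s+\theta w_0$ in place of $\bar s$; it does not depend on $t$. Call $\theta$ *good* if (c) holds with $\Sigma_\theta$ in place of $\Sigma$. By Step 1 and Lemma 3, applied to $f^\theta$, every good $\theta$ satisfies
$$\|e\|\le\kappa\|Ae+\nu\|\quad\text{for all }(e,\nu)\in\Sigma_\theta.\tag{17}$$
The constant is the same for all good $\theta$. We must show that $\theta=0$ is good.

*Step 3: $\theta=1$ is good.* Let $E=\{v\in X:v_1\in J\}$. If $(e,-Ae)\in\Sigma_1$, then $e\in E$. Moreover, $Ae$ is a contact force that vanishes on every $w_i$, and hence on $E$. By (A), the operator $A_E:E\to E^*$ induced by $A$ is Fredholm of index zero. So it suffices to show that $A_E$ is onto.

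Write $u=u^\theta$ for $\theta=1$, and let $y\in X^*$. For small $\tau>0$, metric regularity gives bounded vectors $v_\tau$ and normals $-\lambda_\tau\in N_K(u+\tau v_\tau)$ with
$$\lambda_\tau-\bar\lambda=\tau(Av_\tau-y).$$
Let $v_\tau\rightharpoonup v$ along a sequence $\tau\to0$. By (11), $\langle\lambda_\tau,v_{\tau,1}^+\rangle=\langle\bar\lambda,v_{\tau,1}^-\rangle=0$. Since $\lambda_\tau\to\bar\lambda$ strongly, $v\in E$.

Suppose that $w\in W$, $w\ge0$ and $w\le u_1-\psi$ on $S$. Both $\lambda_\tau$ and $\bar\lambda$ vanish on $\min\{w,(u_1+\tau v_{\tau,1}-\psi)^+\}$, and these functions converge strongly to one that equals $w$ on $S$. Hence the contact force $Av-y$ vanishes on $w$. It therefore vanishes on all $w_i^\pm$, and so on $E$. Thus $A_Ev=y|_E$.

*Step 4: there is $\delta_0>0$ such that, if $\theta,\zeta\ge0$ are smooth, $\theta+\zeta$ is good and $\operatorname{diam}\operatorname{supp}\zeta\le\delta_0$, then $\theta$ is good.* Otherwise there are good functions $\theta_n+\zeta_n$, with the supports of $\zeta_n$ shrinking to a point $z_0$, and unit vectors $e_n\rightharpoonup e$ with $(e_n,-Ae_n)\in\Sigma_{\theta_n}$.

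Let $\chi$ be smooth, with $0\le\chi\le1$ and $\chi=1$ near $z_0$. For large $n$ we have $(1-\chi)\zeta_n=0$, so $(e_n,-(1-\chi)Ae_n)\in\Sigma_{\theta_n+\zeta_n}$. Then (17) gives $1\le\kappa\|\chi Ae_n\|$. By (14) and (16),
$$\alpha\limsup_n\|\chi(e_n-e)\|^2\le\|\chi Ae\|\,\|\chi e\|.$$
Together with (15) this yields
$$1\le\kappa\|\chi Ae\|+\kappa\|A\|\big(\alpha^{-1}\|\chi Ae\|\,\|\chi e\|\big)^{1/2}.\tag{18}$$

Let $r$ be the distance to $z_0$, and take $\chi=\chi_\varepsilon=\beta(\log r/\log\varepsilon)$. Here $\beta$ is smooth with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Then $|\nabla\chi_\varepsilon|\le c/(r|\log r|)$. For $d\ge2$, Hardy's inequality (in its logarithmic form if $d=2$) gives
$$\|v/(r\log r)\|_{L^2(\{r<1/4\})}\le c\|v\|_{H^1}.$$
So multiplication by $\chi_\varepsilon$ is bounded on $X$ and on $X^*$, uniformly for small $\varepsilon$. As $\varepsilon\to0$ we have $\chi_\varepsilon y\to0$ for $y\in L^2$, and by density for all $y\in X^*$. The right side of (18) thus tends to zero, a contradiction.

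To finish, write $1$ as a finite sum of nonnegative smooth functions whose supports have diameter at most $\delta_0$, and remove them one at a time. By Steps 3 and 4, $\theta=0$ is good. This is (c). □

## 4 Some consequences, a counterexample and open questions

By Theorem 5, the next result applies to every metrically regular solution of the problems in Section 3. We state it in the notation of Section 2.

**Theorem 6.** *Let $K_n\to K$ be polyhedral, and let $G_n$ be uniformly metrically regular. There are $a,c>0$ such that, for large $n$, the problem $0\in G_n(x)$ has exactly one solution $x_n$ in $\mathbb B_a(\bar x)$, and*
$$c^{-1}\|\Pi_{K_n}\bar w-\bar x\|\le\|x_n-\bar x\|\le c\,\|\Pi_{K_n}\bar w-\bar x\|.$$
*If $f$ has a Lipschitz derivative near $\bar x$, there is also $\varepsilon>0$, independent of $n$, such that for large $n$ and every $v\in\mathbb B_\varepsilon(x_n)$ the Newton step*
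$$0\in f(v)+Df(v)(x-v)+N_{K_n}(x)$$
*has exactly one solution $x$ in $\mathbb B_a(\bar x)$, and $\|x-x_n\|\le c\|v-x_n\|^2$.*

Since $\bar x=\Pi_K\bar w$, the error is equivalent to that of a symmetric coercive problem, to which Falk's estimate [10] applies.

**Proof.** Existence and uniqueness follow from Theorem 3. The point $z=\Pi_{K_n}\bar w$ satisfies $f(z)-f(\bar x)+\bar x-z\in G_n(z)$, so (10) gives the upper bound. Since $x_n=\Pi_{K_n}(x_n-f(x_n))$, we have $\|z-x_n\|\le(1+L)\|x_n-\bar x\|$, which gives the lower bound.

For $v$ near $\bar x$, the function $F(x)=f(v)+Df(v)(x-v)$ satisfies (7), and $F(\bar x)+\bar\xi\to0$ as $v\to\bar x$. The proof of Theorem 2 therefore gives a unique Newton iterate $x$. As in (10), $\|x-x_n\|\le2M\|F(x_n)-f(x_n)\|\le c\|v-x_n\|^2$. □

With several constrained components, Step 1 of the proof of Theorem 5 controls only the sign of the sum of the products $\nu_ie_i$. The next result shows that the restriction to one constraint cannot simply be dropped.

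**Theorem 7.** *Let $\Omega=\mathbb R^3/\mathbb Z^3$, $X=H^1(\Omega)^4$ and $K=\{u:u_1\ge0,\ u_2\ge0\}$. There is a linear differential operator $A$ with constant coefficients, satisfying* (A)*, with the following properties. The mapping $(A+N_K)^{-1}$ is a Lipschitz function on all of $X^*$. For piecewise linear elements with nodal constraints on uniform meshes of width $n^{-3}$, the mapping $A+N_{K_n}$ fails to be metrically regular at $0$ for $0$, for all large $n$.*

The construction uses a coupling that cancels in the continuous problem but not in the discrete one. It is activated on a sparse lattice of nodes, spaced at the critical scale of Cioranescu and Murat [4].

**Proof.** Put $\Lambda=I-\Delta$ and $D_{ij}=-\partial_i\partial_j$. For a constant $b>0$ chosen below, let
$$Au=\begin{pmatrix}\Lambda u_1-bu_2\\ \Lambda u_2+\frac12(D_{11}u_3-D_{12}u_4)\\ \Lambda u_3+\frac12D_{22}u_1\\ \Lambda u_4+\frac12D_{12}u_1\end{pmatrix}.$$
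The second-order coupling terms contribute at most $\frac12\|\nabla u\|_{L^2}^2$ in absolute value to $\langle Au,u\rangle$, so (A) holds.

In $y\in Au+N_K(u)$, eliminate $u_3$ and $u_4$ by the last two equations. Since $D_{11}D_{22}=D_{12}^2$, the unknown $u_1$ disappears from the second row. So $u_2$, and then $u_1$, solve scalar obstacle problems for the coercive operator $\Lambda$. This proves the first assertion.

Let $h=n^{-3}$, and divide each cube of the grid of width $h$ into the six Kuhn tetrahedra around its diagonal in direction $(1,1,1)$. The finite element matrices are translation invariant. On the grid function $k\mapsto\exp(i\theta\cdot k)$, $\theta\in(-\pi,\pi]^3$, the matrix of $D_{ij}$ acts as multiplication by $h\,d_{ij}(\theta)$, and the mass matrix as multiplication by $h^3\omega(\theta)$. These symbols are real, even, continuous and independent of $h$. They satisfy
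$$d_{ii}=4\sin^2(\theta_i/2),\qquad0\le\omega\le1=\omega(0).$$
Put
$$\tau=d_{11}+d_{22}+d_{33},\qquad\ell=\tau+h^2\omega,\qquad R=d_{11}d_{22}-d_{12}^2 .$$
The Cauchy–Schwarz inequality gives $0\le R\le\tau^2$. For $\theta=(\pi,\pi,\pi)$ and unit mesh width, the gradient on each tetrahedron is a permutation of $\pm(2,-2,2)$. Averaging gives $d_{11}=d_{22}=4$ and $d_{12}=-4/3$. Hence $R\not\equiv0$.

Let $Z$ be the sublattice of nodes with spacing $1/n$, and let $\sigma(w)=h\sum_{z\in Z}w(z)$ for finite element functions $w$. The indicator of $Z$ is the average of the $n^6=h^{-2}$ modes with $\theta$ in
$$\Theta=(2\pi n^{-2}\mathbb Z^3)\cap(-\pi,\pi]^3 .$$
We solve the discrete linear system $Ae=(c_1\sigma,c_2\sigma,0,0)$ mode by mode, eliminating $e_3$ and $e_4$. At every node of $Z$ this gives $(e_1,e_2)^{\mathsf T}=H_n(c_1,c_2)^{\mathsf T}$, where
$$H_n=h^2\sum_{\theta\in\Theta}\begin{pmatrix}\ell&-bh^2\omega\\-R/(4\ell)&\ell\end{pmatrix}^{-1}.$$

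The mode $\theta=0$ contributes $\begin{pmatrix}1&b\\0&1\end{pmatrix}$ to $H_n$. For the other modes $\tau\ge16n^{-4}$, so $h^2/\tau\to0$ uniformly. Their matrices are therefore invertible for large $n$, with inverses
$$\frac1\tau\left[\begin{pmatrix}1&0\\R/(4\tau^2)&1\end{pmatrix}+o(1)\right],$$
uniformly in $\theta$. Since $1/\tau\le c|\theta|^{-2}$ and the dimension is three, the Riemann sums converge. Let $g_0$ and $g_1>0$ be the mean values of $1/\tau$ and $R/(4\tau^3)$ over $(-\pi,\pi]^3$. Then
$$H_n\to\begin{pmatrix}1+g_0&b\\g_1&1+g_0\end{pmatrix}.$$

Choose $b>(1+g_0)^2/g_1$, and then $t$ with $(1+g_0)/b<t<g_1/(1+g_0)$. For $(c_1,c_2)=(1,-t)$ and large $n$, we have $e_1<0<e_2$ on $Z$. Define
$$u'=(I_n(e_1^-),I_n(e_2^-),0,0),\qquad u=u'+e .$$
These are distinct points of $K_n$, and $u_1=u'_2=0$ on $Z$. Thus $\lambda=(\sigma,0,0,0)$ is an admissible multiplier at $u$, and $\lambda'=(0,t\sigma,0,0)$ is one at $u'$. On the finite element space, $Au-\lambda=Au'-\lambda'$.

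So $u$ and $u'$ solve the discrete variational inequality with the same right side. By positive homogeneity, such pairs exist arbitrarily close to the origin. Strong metric regularity fails, and by Theorem 1 so does metric regularity. □

Several questions remain. The operator in Theorem 7 is not symmetric, and the proof uses the dimension three. We have not determined whether regularity is inherited under several constraints when $d=2$ or when $A$ is symmetric. Strict differentiability in $H^1$ excludes genuinely quasilinear operators, which need a different argument. Finally, Theorem 5 rests on compactness and gives no computable mesh size below which the discrete problems are regular. Such a bound, under additional smoothness of the data, would be useful for a posteriori verification of solutions.
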